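# LOOKAHEAD SAM AT LARGE LEARNING RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Extra-Gradient SAM (EG-SAM) takes its gradient at a probe point, reached by a downhill lookahead and an uphill perturbation of radius $\rho$. On $\beta$-smooth losses, the extra-gradient method can diverge once the learning rate $\eta$ exceeds $1/\beta$. We ask what EG-SAM does beyond this limit. First, the perturbation is stabilizing. It creates a trapping region on every smooth convex loss up to $\eta\beta=(1+\sqrt5)/2$, and this constant is sharp. The same constant is the edge of stability on hypersurfaces of minima of nonconvex losses. Second, on convex losses with bounded gradient, the probe keeps minimizing the loss up to the sharp limit $\eta\beta=2$. Third, the probe and the iterate can exchange roles. At a fixed radius, the probe converges to the exact minimizer, while the iterate converges to an adversarial perturbation of it. On a class of losses that includes logistic regression, this is the generic outcome for small $\rho$ whenever $\eta\beta<2$ and the minimizer is sharper than $1/\eta$.

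## 1 INTRODUCTION

Sharpness-Aware Minimization (SAM) (Foret et al., 2021) seeks flat minima by taking gradients at perturbed weights. The paper *Lookahead Sharpness-Aware Minimization* (Anonymous), called LSAM below, adds an extra-gradient lookahead to it. The resulting algorithm is EG-SAM.

Two results of LSAM concern different learning rates. Its convergence theorem for EG-SAM requires $\eta\le 1/(2\beta)$. Its Proposition 4.2 uses an ODE model to argue that flatter minima have larger regions of attraction. The region used there is
$$\{w:\ (\eta-1/\lambda_{\max})\|\nabla L(w)\|\le\rho\}, \tag{1}$$
where $\lambda_{\max}$ is the top Hessian eigenvalue. This is the whole space unless $\eta\lambda_{\max}>1$. The claimed preference for flat minima therefore arises only at learning rates that the convergence theory excludes. This raises a question: *what does EG-SAM actually do when $\eta>1/\beta$?*

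We answer it for full-batch gradients and constant $\eta,\rho$. Let $\varphi=(1+\sqrt5)/2$. The contributions are as follows.

(i) For $1<\eta\beta\le\varphi$, EG-SAM has a trapping region on every smooth convex loss. The threshold, the size of the region and the last-iterate gradient bound are all sharp.

(ii) Extra-gradient is mirror descent with a mirror map built from the loss. On convex losses with bounded gradient, this gives an $O(1/T+\rho^2)$ guarantee at the probe for all $\eta\beta<2$, twice the classical range.

(iii) A potential that includes $\rho$ gives explicit conditions under which the probe converges with no error floor. The iterate then converges, for almost every such initialization, to a second-order stationary point of SAM's inner *maximization* problem.

(iv) Near a hypersurface of minima, EG-SAM follows the gradient flow of the sharpness if $\eta\lambda_{\max}<\varphi$, and is ejected if $\eta\lambda_{\max}>\varphi$.

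## 2 BACKGROUND

**EG-SAM.** Let $g_t=\nabla L(w_t)$ and $u_t=g_t/\|g_t\|$, with $u_t=0$ if $g_t=0$. Equations (14)–(16) of LSAM read
$$y_t=w_t-\eta g_t+\rho u_t,\qquad w_{t+1}=w_t-\eta\nabla L(y_t). \tag{2}$$
We call $w_t\in\mathbb R^d$ the *iterate* and $y_t$ the *probe*. The algorithm returns the iterate. Fu et al. (2026) use the same probe but start the update from the lookahead point, which gives a different map.

**Extra-Gradient (EG).** At $\rho=0$, (2) is the method of Korpelevich (1976). Its theory for minimization assumes an extrapolation step of at most $1/\beta$ (Nguyen et al., 2018). So do the proofs that its gradient norm is monotone (Gorbunov et al., 2022; Cai et al., 2022). Our Lemma A.2 is a monotonicity result of this kind for update steps above $1/\beta$.

**SAM at a fixed radius.** On convex quadratics, SAM typically approaches a two-cycle (Bartlett et al., 2023), and its error floors are unavoidable (Si & Yun, 2023). Recent methods remove the floor by shrinking the perturbation with the gradient (Adly & Le, 2026; Oikonomou & Loizou, 2026). Long & Bartlett (2024) derive SAM's edge of stability. Bartlett et al. (2023) and Wen et al. (2023) identify its drift toward smaller $\lambda_{\max}$, and we reuse their third-order expansion.

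The work closest to (iii) is Park et al. (2025). They show that SAM can stall where only the perturbed gradient vanishes. They prove local attraction to such points, and show that convex losses have none. With lookahead such points occur on convex losses, and we analyze convergence to them globally.

## 3 LOOKAHEAD AT LARGE LEARNING RATES

Write $a=\eta\beta$ and $m=1-a+a^2$. On $L(w)=\beta\|w\|^2/2$, EG multiplies $w$ by $m$. It therefore diverges from every $w_0\ne0$ when $a>1$. Three observations explain why (2) can behave differently.

### 3.1 THE PERTURBATION SHORTENS THE LOOKAHEAD

The probe is $y_t=w_t-\theta_t\eta g_t$, where $\theta_t=1-\rho/(\eta\|g_t\|)$. For $a>1$, define
$$R_-=\eta\beta^2\rho,\qquad R_+=\frac{\beta\rho}{a-1}.$$
The effective lookahead $\theta_t\eta$ is at most $1/\beta$ exactly when $\|g_t\|\le R_+$. This is the region (1) with $\lambda_{\max}=\beta$. However, one discrete step from near a minimizer can produce a gradient of size $R_-$, an effect that the ODE misses. We have $R_-\le R_+$ if and only if $a(a-1)\le1$, that is, $a\le\varphi$.

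### 3.2 EXTRA-GRADIENT IS MIRROR DESCENT

Let $\rho=0$ and $\psi(w)=\frac12\|w\|^2-\eta L(w)$, so that $y_t=\nabla\psi(w_t)$. If $a<1$, then $\psi$ is strongly convex, and (2) becomes
$$\nabla\psi^*(y_{t+1})=\nabla\psi^*(y_t)-\eta\nabla L(y_t).$$
This is mirror descent (Nemirovski & Yudin, 1983) on the probes. Let $w^*$ be a minimizer and $L^*=L(w^*)$. Up to a constant, the usual Bregman potential is
$$E_0(w)=\tfrac12\|w-w^*\|^2-\eta(L(w)-L^*).$$
For $a>1$ the mirror map can fail to be invertible. For convex $L$, we show that $E_0$ still decreases whenever $a<2$.

### 3.3 A POTENTIAL AT A FIXED RADIUS

For $\rho\ge0$, define
$$E_\rho(w)=E_0(w)+\rho\|w-w^*\|.$$
Suppose $L$ is convex with unique minimizer $w^*$. A point $w\ne w^*$ is fixed by (2) exactly when its probe is $w^*$, which is equivalent to $\nabla E_\rho(w)=0$. On a sphere around $w^*$, decreasing $E_\rho$ means *increasing* $L$. This is why the iterate can become the adversary.

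## 4 ANALYSIS

All proofs are in Appendix A.

### 4.1 EG-SAM ON QUADRATIC LOSS

**Proposition 4.1.** *Let $L(w)=\beta\|w\|^2/2$, $\rho>0$ and $a>1$. While $w_t\neq0$, the quantity $s_t=\eta\|g_t\|/\rho$ follows the expanding tent map $s\mapsto|ms-a^2|$. Moreover:*

*(a) If $\|g_0\|>R_+$, then $\|w_t\|\to\infty$.*

*(b) If $a\le\varphi$, then $\liminf\|g_t\|=0$ and $\limsup\|g_t\|=R_-$ for a dense set of initial points in $\{\|g_0\|\le R_+\}$.*

*(c) If $a>\varphi$, then $\|w_t\|\to\infty$ for almost every $w_0$.*

Thus, for $1<a\le\varphi$, bounded chaotic motion replaces the attracting two-cycle of SAM.

### 4.2 CONVERGENCE ANALYSIS

**Assumption 4.2.** *(Smooth convex loss) $L$ is convex, has a minimizer $w^*$, and has a $\beta$-Lipschitz gradient.*

The first theorem shows that no such loss is less stable than the quadratic.

**Theorem 4.3.** *Under Assumption 4.2, let $\rho>0$ and $1<a\le\varphi$. Then $\{w:\|\nabla L(w)\|\le R\}$ is forward invariant for every $R\in[R_-,R_+]$. If $\|g_0\|<R_+$, then*
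$$\|\nabla L(w_t)\|\le\eta\beta^2\rho\qquad\text{for all }\ t\ge\frac{2(L(w_0)-L^*)}{\eta(2-a)\big(\beta\rho-(a-1)\|g_0\|\big)^2}.$$

By Proposition 4.1, none of $\varphi$, $R_+$ and $\eta\beta^2\rho$ can be improved. The next theorem concerns the probe and extends past $\varphi$.

**Theorem 4.4.** *Under Assumption 4.2, let $\rho\ge0$ and $1\le a<2$. For every $w_0$ and $T\geq1$,*
$$\frac1T\sum_{t<T}\big(L(y_t)-L^*\big)\le\frac{\|w_0-w^*\|^2+\eta^2\|g_T\|^2}{\eta(2-a)T}+\frac{2\beta\rho^2}{(2-a)^2}.$$
*For $a\ge2$ and $0\le\rho\le a/2-1$, there is a loss satisfying Assumption 4.2, with bounded gradient, on which an orbit has $L(y_t)-L^*=\beta(a-1)/2$ for all $t$.*

The bound is $O(1/T+\rho^2)$ if $\nabla L$ is bounded, and also in the setting of Theorem 4.3. In particular, on Lipschitz losses the averaged extrapolated point of classical EG converges at rate $O(1/T)$ for every $\eta<2/\beta$. We now determine where the iterate goes.

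**Assumption 4.5.** *(Regularity and growth) $L$ is real analytic, $\nabla^2L\succ0$ everywhere, and $\nabla L(w)-\mu w$ is bounded for some $\mu\in[0,1/\eta)$.*

Both assumptions hold for logistic regression with weight decay $0<\mu<1/\eta$. They also hold without weight decay if the features span $\mathbb R^d$ and a minimizer exists. They imply that
$$K=\sup_{y\ne w^*}\frac{\|y-w^*\|\,\|\nabla L(y)\|}{\langle y-w^*,\nabla L(y)\rangle}$$
is finite.

**Theorem 4.6.** *Under Assumptions 4.2 and 4.5, let $\lambda=\lambda_{\max}(\nabla^2L(w^*))$, $1/\lambda<\eta<2/\beta$ and $\rho\ge0$. Put $r_0=12K\rho/(2-a)$.*

*(a) Either $\|w_t-w^*\|<r_0$ infinitely often, or*
$$\sum_t\big(L(y_t)-L^*\big)<\infty,\qquad y_t\to w^*,\qquad w_t\to w_\infty\ \text{ with }\nabla E_\rho(w_\infty)=0. \tag{3}$$
*Case (3) holds whenever $\rho=0$ or $E_\rho(w_0)<-r_0^2/2$.*

*(b) For almost every $w_0$ for which the first alternative fails, $\epsilon=w_\infty-w^*$ is nonzero. With $r=\|\epsilon\|$ and $\nu=(1+\rho/r)/\eta$, it satisfies*
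$$\nabla L(w^*+\epsilon)=\nu\epsilon,\qquad\nabla^2L(w^*+\epsilon)\preceq\nu I. \tag{4}$$
*If in addition $\nabla^2E_\rho(w_\infty)$ is nonsingular, then $\epsilon$ is a strict local solution of $\max_{\|\epsilon'\|\le r}L(w^*+\epsilon')$.*

*(c) Suppose the critical points of $E_0$ are nondegenerate. For almost every $w_0$ there is $\rho_0>0$ such that, for all $\rho\in[0,\rho_0]$, (3) holds at a linear rate and $\epsilon\neq0$ is such a strict local solution. The nondegeneracy condition holds for the tilted loss $L-\langle\nabla L(z),\cdot\rangle$ for almost every $z$.*

Since $\eta\lambda>1$, the function $E_0$ takes negative values. The explicit condition in (a) therefore holds on a nonempty open set for all small $\rho$. Exact convergence of the probe is impossible for SAM on a convex loss, because SAM's probe is at distance at least $\rho$ from $w^*$ whenever $g_t\neq0$.

### 4.3 FLAT MINIMA

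We now drop convexity. Let $L$ be smooth, and let $\Gamma$ be a smooth hypersurface of local minimizers. Assume the Hessian has a nonzero eigenvalue $\lambda(p)$ at each $p\in\Gamma$. An example is the squared loss of a smooth scalar model on one sample, wherever the model's gradient is nonzero.

**Theorem 4.7.** *Fix $\eta>0$ and $p\in\Gamma$. In each case below there are $c,C>0$ such that the claim holds for all small $\rho>0$ and all $w_0\notin\Gamma$ with $\|w_0-p\|\le c\rho$.*

*(a) Let $\eta\lambda(p)<\varphi$. Let $\gamma:[0,\bar\tau]\to\Gamma$ solve $\dot\gamma=-\nabla_\Gamma\lambda(\gamma)$ with $\gamma(0)=p$. Unless an iterate lands exactly on $\Gamma$, there are times $\tau_t$, with $\tau_0=0$ and $c\rho^2\le\tau_{t+1}-\tau_t\le C\rho^2$, such that $\|w_t-\gamma(\tau_t)\|\le C\rho$ whenever $\tau_t\le\bar\tau$.*

*(b) If $\eta\lambda(p)>\varphi$, then $\|w_t-p\|>c$ for some $t\le C\log(1/\rho)$.*

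Thus chaos across the valley does not change the path followed along it.

## 5 AN EXAMPLE

Take $L(w)=\log\cosh w$. Up to a constant, this is the logistic loss of two equal inputs with opposite labels. Here $\beta=\lambda=1$. Let $\eta=1.5$ and $\rho=0.05$.

Theorem 4.3 traps every orbit with $|L'(w_0)|<0.1$. The nonzero fixed points solve $|w|+0.05=1.5\tanh|w|$. The outer pair $w\approx\pm1.20$ is attracting, with multiplier about $0.19$.

Table 1: Two coexisting outcomes of EG-SAM on $\log\cosh w$.

| value at the iterate | trapping region (eventually) | outer fixed points |
|---|---|---|
| gradient magnitude | $\le0.075$ | $0.83$ |
| loss | $\le0.003$ | $0.59$ |
| curvature | $\ge0.99$ | $0.30$ |

At the outer fixed points, the returned weights look three times flatter than the minimizer. Yet they have high loss, and the discarded probe is exactly optimal.

## 6 CONCLUSION

Beyond $1/\beta$, EG-SAM has two sharp thresholds. The perturbation confines the gradient at the iterate up to $\varphi/\beta$, and the probe minimizes Lipschitz convex losses up to $2/\beta$. When the minimizer is sharper than $1/\eta$, a small Hessian at the output can indicate an adversarial point. One should then compare the loss at the iterate with the loss at the probe.

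Our results do not cover minibatches, or the drift along minima of higher codimension. We also do not know whether divergence above $\varphi$ holds almost everywhere on every anisotropic quadratic.

## REFERENCES

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

S. Adly and B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.

Anonymous. Lookahead sharpness-aware minimization. Manuscript under double-blind review.

P. L. Bartlett, P. M. Long, and O. Bousquet. The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima. *JMLR*, 2023.

Y. Cai, A. Oikonomou, and W. Zheng. Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228, 2022.

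P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. In *ICLR*, 2021.

Y. Fu, C. Zhang, J. Liu, Y. Jin, H. Ye, and Y. Yang. Leveraging extragradient for effective sharpness-aware minimization in deep learning. arXiv:2607.06151, 2026.

E. Gorbunov, N. Loizou, and G. Gidel. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. In *AISTATS*, 2022.

G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 1976.

J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

P. M. Long and P. L. Bartlett. Sharpness-aware minimization and the edge of stability. *JMLR*, 2024.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

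Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

T. P. Nguyen, E. Pauwels, E. Richard, and B. W. Suter. Extragradient method in optimization: Convergence and complexity. *J. Optim. Theory Appl.*, 2018.

D. Oikonomou and N. Loizou. Curvature-scaled sharpness-aware minimization: Convergence beyond smoothness. arXiv:2610.29192, 2026.

C. Park, U. Jang, E. K. Ryu, and I. Yang. Sharpness-aware minimization can hallucinate minimizers. arXiv:2509.21818, 2025.

D. Si and C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. In *NeurIPS*, 2023.

K. Wen, T. Ma, and Z. Li. How does sharpness-aware minimization minimize sharpness? In *ICLR*, 2023.

## A PROOFS

For one step of (2), write $w,g,u,y$ for the current quantities. Put $h=\nabla L(y)$, $w^+=\Psi_\rho(w)=w-\eta h$ and $g^+=\nabla L(w^+)$. We use two standard facts about convex $\beta$-smooth functions (Nesterov, 2004, Theorem 2.1.5):
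$$\beta\langle\nabla L(x)-\nabla L(x'),x-x'\rangle\ge\|\nabla L(x)-\nabla L(x')\|^2, \tag{5}$$
$$L(x')\ge L(x)+\langle\nabla L(x),x'-x\rangle+\tfrac1{2\beta}\|\nabla L(x)-\nabla L(x')\|^2. \tag{6}$$

### A.1 QUADRATIC LOSS

*Proof of Proposition 4.1.* Here $w^+=mw-a\rho u$, which gives the map $f(s)=|ms-a^2|$. Its fixed point $\bar s=a/(a-1)$ corresponds to $R_+$. We may ignore the countably many $s_0$ whose orbit hits $0$.

(a) For $s>\bar s$ we have $f(s)-\bar s=m(s-\bar s)$, and $m>1$.

(b) Now $m\le2$, so $[0,a^2]$ and $[0,\bar s]$ are invariant. The map $f$ stretches an interval by the factor $m$ unless its interior contains the zero $a^2/m$ of $f$. Hence every nondegenerate subinterval of $[0,\bar s]$ has arbitrarily late images containing $0$.

For all $N$ and $\delta>0$, the open set $\{s: f^n(s)<\delta\text{ for some }n\ge N\}$ is therefore dense. By Baire's theorem, $\liminf s_t=0$ on a residual set. Such orbits enter $[0,a^2]$ and have $\limsup s_t=f(0)=a^2$, which corresponds to $R_-$.

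(c) Now $m>2$. The map $f$ has two branches with slopes $\pm m$. So the points that stay in $[0,\bar s]$ for $n$ steps have measure at most $(2/m)^n\bar s$. Apply (a) and polar coordinates. □

### A.2 THE TRAPPING REGION

In both lemmas, Assumption 4.2 holds and $1<a\le2$.

**Lemma A.1.** *If $\eta\|g\|\le\rho$, then $\|g^+\|\le R_-$.*

*Proof.* Completing the square in (5) for $(w,w^+)$ gives $\|g^+-g+\frac a2h\|\le\frac a2\|h\|$. Smoothness gives $\|h-g\|\le\beta(\rho-\eta\|g\|)$. Therefore
$$\|g^+\|\le\|g-\tfrac a2h\|+\tfrac a2\|h\|\le\|g\|+a\|h-g\|\le a\beta\rho-(a^2-1)\|g\|\le R_-.\qquad\square$$

**Lemma A.2.** *If $\rho/\eta<\|g\|\le R_+$, then $\|g^+\|\le\|g\|$ and*
$$L(w^+)\le L(w)-\eta(1-\tfrac a2)\big(\beta\rho-(a-1)\|g\|\big)^2.$$

*Proof.* We have $y=w-\theta\eta g$ with $0<\theta\le1/a$. Put $p=g-h$ and $q=g-g^+$. Applying (5) to the pairs $(w,y)$, $(w,w^+)$ and $(y,w^+)$ gives
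$$a\theta\langle p,g\rangle\ge\|p\|^2,\qquad a\langle q,h\rangle\ge\|q\|^2,\qquad a\langle q-p,(1-\theta)g-p\rangle\ge\|q-p\|^2.$$
The first inequality implies $\langle p,g\rangle\ge\|p\|^2$. The claim $\|g^+\|\le\|g\|$ is equivalent to $2\langle q,g\rangle\ge\|q\|^2$.

If $\langle p,q\rangle\ge0$, the claim follows from the second inequality, since $g=h+p$ and $a\le2$. If $\langle p,q\rangle<0$, the third inequality gives
$$\begin{aligned}a(1-\theta)\langle q,g\rangle&\ge a(1-\theta)\langle p,g\rangle-(a-1)\|p\|^2-(2-a)\langle p,q\rangle+\|q\|^2\\&\ge(1-a\theta)\|p\|^2+\|q\|^2\ \ge\ \|q\|^2.\end{aligned}$$
This suffices because $0<a(1-\theta)\le2$.

Next, $\langle p,h\rangle\ge0$ gives $\langle g,h\rangle\ge\|h\|^2$. By smoothness, $L(w^+)\le L(w)-\eta(1-a/2)\|h\|^2$. Finally, $\|h\|\ge(1-a\theta)\|g\|=\beta\rho-(a-1)\|g\|\geq0$. □

*Proof of Theorem 4.3.* Since $\rho/\eta<R_-\le R_+$, the two lemmas give invariance. Until the first time that $\|g_t\|\le\rho/\eta$, Lemma A.2 keeps $\|g_t\|\le\|g_0\|$. Each such step lowers $L$ by at least $\eta(1-a/2)(\beta\rho-(a-1)\|g_0\|)^2$. That first time is therefore at most the stated bound. Afterwards, use invariance with $R=R_-$. □

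### A.3 CONVERGENCE OF THE PROBE

*Proof of Theorem 4.4.* By convexity of $L$,
$$E_0(w^+)\le E_0(w)-\eta\langle\nabla E_0(w),h\rangle+\tfrac12\eta^2\|h\|^2,\qquad\nabla E_0(w)=y-w^*-\rho u. \tag{7}$$
Let $\Delta=L(y)-L^*$. By (6), $\langle y-w^*,h\rangle\ge\Delta+\|h\|^2/(2\beta)$ and $\|h\|^2\le2\beta\Delta$. Hence
$$\begin{aligned}\frac{E_0(w)-E_0(w^+)}\eta&\ge\Delta-\frac{a-1}{2\beta}\|h\|^2-\rho\|h\|\\&\ge(2-a)\Delta-\rho\sqrt{2\beta\Delta}\ \ge\ \frac{2-a}2\Delta-\frac{\beta\rho^2}{2-a}.\end{aligned}$$
Sum over $t<T$. The bound follows from $E_0(w_0)\le\frac12\|w_0-w^*\|^2$ and
$$E_0(w_T)\ge\tfrac12\|w_T-w^*\|^2-\eta\|g_T\|\,\|w_T-w^*\|\ge-\tfrac12\eta^2\|g_T\|^2.$$

For sharpness, let $L(w)=\beta w^2/2$ for $|w|\le1$ and $L(w)=\beta(|w|-\frac12)$ otherwise. Start at $w_0=a/2-\rho\ge1$. Then $y_0=-a/2$, $w_1=w_0+a$, $y_1=a/2$ and $w_2=w_0$. □

### A.4 CONVERGENCE OF THE ITERATE

Assume the hypotheses of Theorem 4.6. The function $E_\rho$ is coercive because $\eta\mu<1$.

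The ratio defining $K$ is bounded on bounded sets because $\nabla^2L\succ0$. If $\mu>0$, it tends to $1$ at infinity. If $\mu=0$, then $\nabla L$ is bounded, and for $\|y-w^*\|\ge1$ convexity gives
$$\langle y-w^*,\nabla L(y)\rangle\ge L(y)-L^*\ge c\|y-w^*\|.$$
Thus $1\le K<\infty$. Here and below, $c$ and $C$ denote positive constants.

**Lemma A.3.** *Let $\sigma=\langle y-w^*,h\rangle$. On an open set containing $\{\|w-w^*\|\ge r_0\}$,*
$$E_\rho(w^+)\le E_\rho(w)-\tfrac14\eta(2-a)\sigma,\qquad\|\nabla E_\rho(w)-(y-w^*)\|\le\tfrac13\|y-w^*\|.$$

*Proof.* By (5), $\|h\|^2\le\beta\sigma$. With (7), this settles the case $\rho=0$.

For $\rho>0$, write $w-w^*=re$ with $r>0$ and $\|e\|=1$. Then $y-w^*=re-ku$, where $k=\eta\|g\|-\rho$. We claim that
$$r\|e-u\|\le2\|y-w^*\|. \tag{8}$$
If $k\ge0$, then $\|re-ru\|\le\|re-ku\|+|k-r|\le2\|re-ku\|$. If $k<0$, then $\langle e,u\rangle\ge0$ gives $\|re-ku\|\ge r$, and (8) again follows.

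Now $\nabla E_\rho(w)=y-w^*+\rho(e-u)$. This gives the second assertion, since $2\rho/r_0<1/3$. Next, combine (7) and (8) with
$$\|re-\eta h\|\le r-\eta\langle e,h\rangle+\eta^2\|h\|^2/(2r).$$
This yields
$$\begin{aligned}E_\rho(w^+)-E_\rho(w)&\le-\eta\sigma+\frac{2\eta\rho}r\|y-w^*\|\|h\|+\Big(1+\frac\rho r\Big)\frac{\eta^2\|h\|^2}2\\&\le-\eta\sigma\Big[1-\frac a2-\frac\rho r\Big(2K+\frac a2\Big)\Big].\end{aligned}$$
Since $2K+a/2<3K$, the bracket strictly exceeds $(2-a)/4$ for $r\ge r_0$. □

**Lemma A.4.** *Preimages of null sets under $\Psi_\rho$ are null.*

*Proof.* The map is analytic off $w^*$. It suffices to show that $\det D\Psi_\rho$ is not identically zero on any component of $\mathbb R^d\setminus\{w^*\}$. The map is then a local diffeomorphism off a null set.

Write $H=\nabla^2L$. For $\rho=0$, we have $D\Psi_0(w^*)=I-\eta H(w^*)+\eta^2H(w^*)^2\succ0$. For $\rho>0$, differentiation gives
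$$D\Psi_\rho(w)=H(y)\big[N-k(I-uu^\top)\big]H(w),$$
where $k=\eta\rho/\|g\|$ and $N=H(y)^{-1}H(w)^{-1}-\eta H(w)^{-1}+\eta^2I$.

Let $v$ be a unit top eigenvector of $H(w^*)$, of either sign. Take $w=w^*+sv$ with $s\downarrow0$. Then $u\to v$ and $k\to\infty$. The determinant of the bracket, divided by $(-k)^{d-1}$, tends to
$$\lim u^\top Nu=\lambda^{-1}v^\top H(w^*+\rho v)^{-1}v+\eta(\eta-1/\lambda)>0.\qquad\square$$

**Lemma A.5.** *Let $\nabla E_\rho(\bar w)=0$ and $\|\bar w-w^*\|\ge r_0$. Then $\bar w$ is a fixed point. Put $B=\nabla^2E_\rho(\bar w)$ and $J=D\Psi_\rho(\bar w)$. The spectral radius of $J$ exceeds $1$ if $B$ has a negative eigenvalue, and is below $1$ if $B\succ0$.*

*Proof.* By Lemma A.3, the probe of $\bar w$ is $w^*$, so $\bar w$ is fixed. Near $\bar w$ we have $\sigma\ge c\|y-w^*\|^2\ge \frac{9c}{16}\|\nabla E_\rho(w)\|^2$. Expand the descent inequality to second order. With $Q(v)=v^\top Bv$, this gives
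$$Q(Jv)\le Q(v)-c'\|Bv\|^2\le Q(v)-c'b\,|Q(v)|,$$
where $c'>0$ and $b$ is the least modulus of a nonzero eigenvalue of $B$. If $Q(v)<0$, then $|Q(J^tv)|$ grows geometrically. If $B\succ0$, then $J$ is a contraction in the norm $\sqrt Q$. □

*Proof of Theorem 4.6.* **(a)** Suppose $\|w_t-w^*\|\ge r_0$ for all large $t$. By Lemma A.3 and coercivity, the orbit is bounded and $\sum\sigma_t<\infty$. Since $\sigma_t\ge L(y_t)-L^*$, the series in (3) converges and $y_t\to w^*$. Hence $\nabla E_\rho(w_t)\to0$.

For convergence of $w_t$ we follow Absil et al. (2005). Lemma A.3 and the definition of $K$ give
$$E_\rho(w_t)-E_\rho(w_{t+1})\ge c\,\|\nabla E_\rho(w_t)\|\,\|w_{t+1}-w_t\|.$$
Let $\bar w$ be an accumulation point. Then $e_t=E_\rho(w_t)-E_\rho(\bar w)$ eventually decreases to $0$. If it reaches $0$, then $\sigma_t=0$ and the orbit is constant from then on.

Otherwise, note that $E_\rho$ is analytic near $\bar w$. Łojasiewicz's inequality gives $\|\nabla E_\rho\|\ge c|E_\rho-E_\rho(\bar w)|^\alpha$ on a ball around $\bar w$, for some $\alpha\in(0,1)$. While $w_t$ is in this ball, concavity of $s\mapsto s^{1-\alpha}$ yields
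$$\|w_{t+1}-w_t\|\le C(e_t^{1-\alpha}-e_{t+1}^{1-\alpha}).$$
Telescope from a late time at which $w_t$ is close to $\bar w$. The orbit stays in the ball and has finite length, so it converges.

The supposition is automatic when $\rho=0$. On the ball of radius $r_0$ around $w^*$, smoothness gives $E_\rho\ge-(a-1)r_0^2/2\ge-r_0^2/2$. By Lemma A.3, an orbit that starts below this level never enters the ball.

**(b)** We adapt the argument of Lee et al. (2019) to a noninvertible map. Let $\bar w$ be as in Lemma A.5, with $B$ having a negative eigenvalue. Split $\mathbb R^d=V_u\oplus V_c$ according to whether the eigenvalues of $J$ have modulus above $1$. Then $V_u\neq\{0\}$.

Choose norms in which $J$ expands $V_u$ by at least $\kappa_1$ and $V_c$ by at most $\kappa_0$, where $1<\kappa_0<\kappa_1$. Use the maximum norm on the sum. On a small closed ball $U$ around $\bar w$, the map $\Psi_\rho-J$ is $\delta$-Lipschitz with $\kappa_1-\delta>\kappa_0+\delta$.

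Suppose two points of $U$ differ at least as much in $V_u$ as in $V_c$. Then so do their images, and the $V_u$ difference grows by a factor of at least $\kappa_1-\delta>1$. Each translate of $V_u$ therefore contains at most one point whose orbit stays in $U$. The closed set of such points is null by Fubini's theorem.

The interiors of countably many such balls cover all these $\bar w$. By Lemma A.4, the initial points converging to any of them form a null set. Thus almost every limit has $\nabla^2E_\rho\succeq0$.

The limit is not $w^*$. For $\rho>0$ this holds because $r_0>0$, and for $\rho=0$ because $\eta\lambda>1$. With $e=\epsilon/r$, the first- and second-order conditions read
$$\eta\nabla L(w_\infty)=(r+\rho)e,\qquad\eta\nabla^2L(w_\infty)\preceq I+\tfrac\rho r(I-ee^\top).$$
They imply (4).

If $\nabla^2E_\rho(w_\infty)$ is also nonsingular, then $w_\infty$ is a strict local minimizer of $E_\rho$. For nearby $w\ne w_\infty$ with $\|w-w^*\|\le r$,
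$$\eta(L(w)-L^*)\le\tfrac12r^2+\rho r-E_\rho(w)<\eta(L(w_\infty)-L^*).$$

**(c)** By (a) and (b), almost every orbit of $\Psi_0$ converges to some $\bar w\ne w^*$ with $\nabla^2E_0(\bar w)\succ0$. By Lemma A.5, in a suitable norm $\Psi_0$ contracts a small closed ball $U$ around $\bar w$ into its interior. Take $U$ small enough that $w^*\notin U$ and $\nabla^2E_0\succ0$ on $U$.

As $\rho\to0$, we have $\Psi_\rho\to\Psi_0$ in $C^1(U)$, and $\|\Psi_\rho-\Psi_0\|\le a\rho$ everywhere. For small $\rho$, the orbit from the same $w_0$ therefore enters $U$ and converges linearly to a fixed point. Its probe is $w^*$, so it is a critical point of $E_\rho$. Also $\nabla^2E_\rho\succeq\nabla^2E_0\succ0$ there. The end of (b) applies.

For the last claim, let $G=\mathrm{id}-\eta\nabla L$. The tilted loss has minimizer $z$. The critical points of its potential solve $G(w)=G(z)$, with Hessian $DG(w)$. So it suffices that $G(z)$ be a regular value of $G$.

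The map $G=\nabla\psi$ is onto, because $\psi$ grows quadratically. By Sard's theorem its critical values are null, so the analytic function $\det DG$ is not identically zero. As in Lemma A.4, the preimage of the critical values is then null. □

### A.5 FLAT MINIMA

*Proof of Theorem 4.7.* Use tubular coordinates $w=q+x\,n(q)$, where $q\in\Gamma$ and $n$ is a local unit normal. Then $L=\text{const}+\frac12\lambda(q)x^2+x^3b(q,x)$ with $b$ smooth. Hence
$$\nabla L(w)=\big(\lambda(q)x+O(x^2)\big)n(q)+\tfrac12x^2\nabla_\Gamma\lambda(q)+O(|x|^3). \tag{9}$$
In this proof, set $a=\eta\lambda(q)$, $m=1-a+a^2$ and $\delta=\rho+|x|$. For $x\ne0$, (9) gives $u=\operatorname{sign}(x)n(q)+O(|x|)$. Therefore
$$y=q+\xi n(q)+O(\delta^2),\qquad\xi=(1-a)x+\rho\operatorname{sign}x.$$
Apply (9) at $y$, whose base point is $q+O(\delta^2)$. This gives
$$h=\big(\lambda(q)\xi+O(\delta^2)\big)n(q)+\tfrac12\xi^2\nabla_\Gamma\lambda(q)+O(\delta^3).$$
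Motion along $n(q)$ does not change the base point. So, uniformly on compact subsets of $\Gamma$,
$$x^+=mx-a\rho\operatorname{sign}x+O(\delta^2),\qquad q^+=q-\tfrac12\eta\xi^2\nabla_\Gamma\lambda(q)+O(\delta^3). \tag{10}$$

**(a)** The sharpness $\lambda$ does not increase along $\gamma$. On a compact neighborhood of this curve in $\Gamma$ we thus have $0<a_0\le a\le a_1$, for some $a_1\in(1,\varphi)$. Choose $D$ with $a_1<D<1/(a_1-1)$, and put $\zeta=1-(a_1-1)D>0$. For $0<|x|\le D\rho$,
$$\big|m|x|-a\rho\big|\le\rho\max\{a_1,\ D-a_0\zeta\},\qquad\zeta\rho\le|\xi|\le(1+D)\rho.$$
The maximum is strictly below $D$. For small $\rho$, (10) therefore preserves $|x|\le D\rho$ while $q$ is in the neighborhood.

The second equation of (10) is then an Euler scheme for $\gamma$. Its steps $\tau_{t+1}-\tau_t=\eta\xi_t^2/2$ are of order $\rho^2$, and its error per step is $O(\rho^3)$. The discrete Gronwall inequality gives $\|q_t-\gamma(\tau_t)\|=O(\rho)$ for $\tau_t\le\bar\tau$. This also keeps $q_t$ in the neighborhood, which closes the induction.

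**(b)** Choose $a_2\in(\varphi,\eta\lambda(p))$, and a small ball around $p$ on which $a\ge a_2$. If $c$ and $\rho$ are small, (10) gives $|x_1|\ge a_2\rho$. Whenever $|x|\ge a_2\rho$ in this ball,
$$|x^+|\ge|x|+a\big((a-1)|x|-\rho\big)-Cx^2\ge|x|\big(a_2-1/a_2-C|x|\big).$$
Since $a_2>\varphi$, we have $a_2-1/a_2>1$. After shrinking the ball, $|x_t|$ grows by a fixed factor above $1$ at every step inside it. The orbit therefore leaves within $O(\log(1/\rho))$ steps. □
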